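# On Truncating Modal Decompositions with Fixed Marginals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Keeping the $k$ dominant modes of a joint distribution changes its divergence transition matrix by $\sigma_{k+1}$ in spectral norm, where $\sigma_1\ge\sigma_2\ge\cdots$ are the maximal correlations. The truncation has the correct marginals, but may have negative entries. We study the distance to the nearest distribution with the same marginals and at most $k$ modes. We first show that this distance can be as large as $\frac14(\sigma_1\cdots\sigma_{k+1})^{1/(k+1)}$, already on alphabets of size $k+2$, and with the correlations prescribed up to factors depending only on $k$. This geometric mean is optimal within $O(\sqrt k)$ when $k=1$ or when the smaller alphabet has $k+2$ symbols. For arbitrary finite alphabets and positive marginals, we then prove the upper bound $100(k+1)\sigma_{k+1}^{1/(500(k+1))}$, so the best exponent is of order $1/k$. These bounds quantify the accuracy lost when an estimator with known marginals must output a distribution with those marginals and at most $k$ modes.**

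## I. Introduction

The expansion of a bivariate distribution into orthogonal modes goes back to Hirschfeld [1] and Lancaster [2], and its leading coefficient is the maximal correlation studied by Rényi [3]. Makur, Wornell, and Zheng [4] characterized the associated *divergence transition matrices* (DTMs), and bounded the sample complexity of estimating the dominant modes when the marginals are known; see also [5]. Huang and Xu [6] derived error exponents for the estimated features. These guarantees concern singular values and singular vectors. They do not ensure that the estimated modes form the modal decomposition of any distribution.

Valid low-rank models have long been fitted by maximum likelihood, e.g., by Gilula and Haberman [7]. In numerical linear algebra, Song and Ng [8] compute non-negative low-rank approximations by alternating projections, and Matveev and Budzinskiy [9] report errors close to that of the truncated singular value decomposition (SVD). Budzinskiy [10] proves local quasi-optimality of such iterations, with constants that depend on the angle between the constraint sets. We are not aware of earlier worst-case bounds that preserve the marginals and hold uniformly over them.

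This paper has two main results. In section II, we show that validity can raise the truncation error from $\sigma_{k+1}$ to the order of the geometric mean of $\sigma_1,\dots,\sigma_{k+1}$. We prove a matching upper bound when only the strongest mode is kept, and when the smaller alphabet has $k+2$ symbols. In section III, we prove an upper bound that is independent of the alphabets and marginals, with an exponent of the optimal order in $k$, and apply the results to estimation.

### A. Distributions with Few Modes

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with strictly positive marginals. Put $K\triangleq\min\{|\mathcal X|,|\mathcal Y|\}$, and define the unit vectors $\mathbf a\triangleq\sqrt{P_Y}$ and $\mathbf b\triangleq\sqrt{P_X}$. The DTM $\mathbf B$ has entries $B_{yx}\triangleq P(x,y)/(a_yb_x)$ and singular values $1=\sigma_0\ge\sigma_1\ge\cdots\ge\sigma_{K-1}$. Its SVD is equivalent to the modal decomposition [4, Section I-A]:

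$$P(x,y)=P_X(x)P_Y(y)\Big(1+\sum_{i=1}^{K-1}\sigma_if_i(x)g_i(y)\Big),\tag{1}$$

where $f_0=1,f_1,\dots$ are orthonormal under $P_X$, and $g_0=1,g_1,\dots$ are orthonormal under $P_Y$.

Throughout, $1\le k\le K-2$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Inequalities between matrices, vectors, or kernels are entry-wise. The DTMs of the distributions with marginals $P_X,P_Y$ and at most $k$ modes form the compact set

$$\mathcal M_k\triangleq\{\mathbf M\ge\mathbf 0:\ \mathbf M\mathbf b=\mathbf a,\ \mathbf M^{\mathrm T}\mathbf a=\mathbf b,\ \operatorname{rank}\mathbf M\le k+1\}.$$

We will compare the quantities

$$d_k(P)\triangleq\min_{\mathbf M\in\mathcal M_k}\|\mathbf B-\mathbf M\|,\qquad \gamma_k(P)\triangleq(\sigma_1\sigma_2\cdots\sigma_{k+1})^{\frac1{k+1}}.\tag{2}$$

Without non-negativity, the minimum would be $\sigma_{k+1}$, attained by the truncated SVD $\mathbf B_k$ that keeps $\sigma_0,\dots,\sigma_k$.

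### B. Motivation: Valid Estimates of Dominant Modes

Call an estimator *valid* if it takes values in $\mathcal M_k$. Validity allows the estimated modes to be used for sampling or for computing conditional probabilities. Since [4] treats the marginals as known, it is natural to ask whether its estimator can be made valid at little cost. No valid estimator has error below $d_k(P)$.

The marginal constraint also arises without being imposed. Replacing $Q$ by $P_XQ_{Y|X}$ preserves its rank and lowers the relative entropy $D(P\|Q)$ by $D(P_X\|Q_X)$, and likewise for $Y$. Hence, every minimizer of $D(P\|Q)$ over distributions of rank at most $k+1$ has its DTM in $\mathcal M_k$.

Two elementary repairs give points of comparison. Let $\epsilon=\sigma_{k+1}>0$, and note that the entries of $\mathbf B_k$ are at least $-\epsilon$. If all marginal probabilities are at least $p_0$, then mixing $\mathbf B_k$ with $\mathbf a\mathbf b^{\mathrm T}$ gives

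$$d_k(P)\le2\epsilon/p_0.\tag{3}$$

If instead the marginals may change, then $\mathbf B_k-\mathbf a\mathbf b^{\mathrm T}+(\mathbf a+\sqrt\epsilon\,\mathbf 1)(\mathbf b+\sqrt\epsilon\,\mathbf 1)^{\mathrm T}$ is strictly positive and has rank at most $k+1$. After division by its norm, it is a DTM by [4, Theorem 1, part 1]. On fixed alphabets, it lies within $O(\sqrt\epsilon)$ of $\mathbf B$.

We will see that fixing the marginals, while allowing rare symbols, can lower the exponent to $1/(k+1)$.

## II. The Geometric Mean Law

Section II-A constructs distributions for which $d_k$ is of the order of $\gamma_k$. Section II-B proves the converse when $k=1$ or $K=k+2$.

### A. Lower Bounds

**Theorem 1 (Cost of Validity).** *Fix $k\ge1$ and any alphabets with $K\ge k+2$. The following hold:*

1) *For every $\epsilon\in(0,1]$, there is a $P$ with $\sigma_k\ge1/9$, $\sigma_{k+1}\le\epsilon$, and*
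$$d_k(P)\ge\tfrac1{24}\,\epsilon^{1/(k+1)}.$$
2) *There is a $c_k>0$, depending only on $k$, such that for all $1\ge s_1\ge\cdots\ge s_{k+1}>0$, some $P$ satisfies $c_ks_i\le\sigma_i\le s_i$ for $1\le i\le k+1$, and*
$$d_k(P)\ge\tfrac14\gamma_k(P).$$

For example, part 1 gives distributions with $\sigma_{k+1}\le2^{-(k+1)}$ and $d_k(P)\ge1/48$. Thus, no bound that tends to zero with $\sigma_{k+1}$ can hold uniformly in $k$.

Part 1 starts from a Jordan block, for which normwise and componentwise distances to singularity differ greatly (cf. [11]). We choose the marginals so that the cheap perturbations become infeasible. Part 2 uses a non-negative, approximate analog of Horn's triangular matrices with prescribed diagonal and singular values [12]. Both parts rest on the next lemma, in which $m\triangleq k+1$.

**Lemma 2 (Embedding).** *Let $\mathbf A\ge\mathbf 0$ be an $m\times m$ lower triangular matrix whose diagonal entries all equal $\theta\in(0,1]$. Suppose that some $q_1,\dots,q_m>0$ satisfy*

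$$\forall j,\ \ \sum_{i>j}A_{ij}q_i\le\frac{\theta q_j}3,\qquad\quad\forall i,\ \ \frac{4\theta}3\sum_jA_{ij}q_j\le q_i.\tag{4}$$

*Then there are distributions on $\{0,\dots,m\}^2$ with $d_k\ge\theta/3$ whose correlations $\sigma_1,\dots,\sigma_m$ are arbitrarily close to the singular values of $\mathbf A$.*

*Proof.* For small $\lambda>0$ and $i,j\ge1$, set

$$a_i=\lambda q_i,\qquad b_j=\tfrac43\theta\lambda q_j,\qquad P(j,i)=a_iA_{ij}b_j.$$

By (4), we can choose $P(j,0)\ge0$ and $P(0,i)\ge0$ so that $P_X(j)=b_j^2$ and $P_Y(i)=a_i^2$. Place the remaining mass $1-O(\lambda^2)$ at $(0,0)$. As $\lambda\to0$, the DTM tends to the direct sum $1\oplus\mathbf A$, which proves the claim about singular values.

Let $\mathbf M\in\mathcal M_k$ be the DTM of $Q$. The square stochastic matrix $Q_{Y|X}$ is singular, so it is not strictly diagonally dominant. Hence, $Q_{Y|X}(j|j)\le1/2$ for some $j$, i.e., $M_{jj}\le b_j/(2a_j)$. If $j\ge1$, then $B_{jj}-M_{jj}\ge\theta-\frac23\theta$. If $j=0$, then $B_{00}-M_{00}\ge\frac12-o(1)$. Either way, $\|\mathbf B-\mathbf M\|\ge\theta/3$ for small $\lambda$. ∎

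*Proof of Theorem 1.* It suffices to treat alphabets of size $m+1$. Splitting a symbol into copies preserves the non-zero singular values. It cannot decrease $d_k$, because merging the copies preserves validity and does not increase distances.

For part 1, let $\theta=\epsilon^{1/m}/8$. Let $\mathbf A$ have diagonal entries $\theta$, subdiagonal entries $1/4$, and zeros elsewhere. Then (4) holds with $q_i=\theta^i$. Write $\alpha_1\ge\cdots\ge\alpha_m$ for the singular values of $\mathbf A$. Deleting the first row and last column leaves a matrix with determinant $4^{-k}$ and smallest singular value at least $1/4-\theta$. Therefore,

$$\alpha_k\ge\frac18,\qquad\alpha_m=\frac{\theta^m}{\alpha_1\cdots\alpha_k}\le4^k\theta^m<\epsilon,$$

and Lemma 2 applies.

For part 2, put $t_i=s_i/(2^{m+2}m^2)$ and $\theta=(t_1\cdots t_m)^{1/m}$. Choose $1\le h<m$ with $t_h\ge\theta\ge t_{h+1}$. The numbers $\log(t_i/\theta)$, $i\le h$, have the same sum $S$ as the numbers $\log(\theta/t_i)$, $i>h$. They are thus the interval lengths of two partitions of $[0,S]$, where zero lengths are allowed.

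List the two endpoints and the $m-2$ division points as $0=p_1\le\cdots\le p_m=S$. Label an interior index $+$ if it comes from the first partition, and $-$ if it comes from the second. Let $T^{\pm}_{ij}=1$ if $i\ge j$ and no index strictly between $j$ and $i$ has label $\pm$, and let $T^\pm_{ij}=0$ otherwise. Define

$$A_{ij}\triangleq\theta e^{p_i-p_j}T^+_{ij}.\qquad\text{Then}\qquad(\mathbf A^{-1})_{ij}=\frac{(-1)^{i-j}}{\theta}e^{p_i-p_j}T^-_{ij}.\tag{5}$$

To check the inverse, take $i>j$. The product $T^+_{il}T^-_{lj}$ can be non-zero only if the labels between $j$ and $i$ read $+\cdots+-\cdots-$. In that case, it is non-zero for exactly two consecutive $l$, whose contributions cancel.

We next estimate the singular values $\alpha_i$ of this $\mathbf A$. For each interval $[p_{j_0},p_{j_1}]$ of the first partition, form the rank-one block with entries $\theta e^{p_i-p_j}$, where $j_0<i\le j_1$ and $j_0\le j<j_1$. These $h$ blocks occupy disjoint rows and columns, and their largest entries are $t_1,\dots,t_h$. Their sum differs from $\mathbf A$ by at most $\theta$ in each entry. Weyl's inequality gives

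$$t_i-m\theta\le\alpha_i\le2mt_i\quad(i\le h),\qquad\alpha_i\le m\theta\quad(i>h).$$

The signs in (5) do not affect singular values, so the same argument for $\mathbf A^{-1}$ gives

$$\frac1{t_i}-\frac m\theta\le\frac1{\alpha_i}\le\frac{2m}{t_i}\quad(i>h),\qquad\frac1{\alpha_i}\le\frac m\theta\quad(i\le h).$$

Together, these imply $t_i/(2m^2)\le\alpha_i\le2m^2t_i$ for all $i$.

Finally, take $q_i=4^{-i}e^{-p_i}$. The first condition in (4) follows from $\sum_{l\ge1}4^{-l}=1/3$. The second follows from $\theta A_{ij}q_j/q_i=4^{i-j}A_{ij}^2$ and $A_{ij}\le t_1\le2^{-m}$. Since $\alpha_1\cdots\alpha_m=\theta^m$, Lemma 2 proves part 2 with $c_k=2^{-m-4}m^{-4}$. ∎

### B. Matching Upper Bounds

**Theorem 3 (Geometric Mean Bound).** *The following hold for all strictly positive marginals:*

1) *If $K=k+2$, then $d_k(P)\le11\sqrt{k+1}\,\gamma_k(P)$, whatever the size of the larger alphabet.*
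2) *For all finite alphabets with $K\ge3$, $d_1(P)\le5\sqrt{\sigma_1\sigma_2}$.*

We first show that it suffices to find a matrix whose marginals are not too large. The next lemma modifies the rank-one correction used in optimal transport [13], with Wedderburn's rank reduction preventing the rank from growing.

**Lemma 4 (Completion of Marginals).** *If $\mathbf N\ge\mathbf 0$, $\mathbf N\mathbf b\le\mathbf a$, $\mathbf N^{\mathrm T}\mathbf a\le\mathbf b$, and $\operatorname{rank}\mathbf N\le k+1$, then $d_k(P)\le4\|\mathbf B-\mathbf N\|$.*

*Proof.* Let $\delta=\|\mathbf B-\mathbf N\|$ and $\tau=\mathbf a^{\mathrm T}\mathbf N\mathbf b$, so that $\max\{0,1-\delta\}\le\tau\le1$. Define

$$\mathbf M=\tau\mathbf N-(\mathbf N\mathbf b)(\mathbf N^{\mathrm T}\mathbf a)^{\mathrm T}+\mathbf a\mathbf b^{\mathrm T}.$$

The hypotheses give $\mathbf M\ge\mathbf 0$, $\mathbf M\mathbf b=\mathbf a$, and $\mathbf M^{\mathrm T}\mathbf a=\mathbf b$. If $\mathbf N\ne\mathbf 0$, then $\mathbf M-\mathbf a\mathbf b^{\mathrm T}$ annihilates both $\ker\mathbf N$ and $\mathbf b\notin\ker\mathbf N$, so it has rank at most $k$. If $\mathbf N=\mathbf 0$, it vanishes. Thus $\mathbf M\in\mathcal M_k$. Each of $\tau\mathbf N-\mathbf B$ and $\mathbf a\mathbf b^{\mathrm T}-(\mathbf N\mathbf b)(\mathbf N^{\mathrm T}\mathbf a)^{\mathrm T}$ has norm at most $2\delta$. ∎

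*Proof of Theorem 3, part 1.* Assume that $|\mathcal X|=k+2$ and $\sigma_{k+1}>0$. We will find a vector with integer coordinates, except possibly one, that $\mathbf B$ nearly annihilates. We then adjust each row to annihilate it exactly.

Let $x_0$ be a most probable symbol, and consider the lattice

$$\Lambda=\{\mathbf z\perp\mathbf b:\ z_x\in\mathbb Z\text{ for all }x\ne x_0\}.$$

It has rank $k+1$ and covolume $1/b_{x_0}\le\sqrt{k+2}$. The map $\mathbf B$ multiplies volumes in $\mathbf b^\perp$ by $\sigma_1\cdots\sigma_{k+1}$. Minkowski's theorem [14] states that a lattice of rank $m$ and covolume $V$ has a non-zero vector of length at most $\sqrt m\,V^{1/m}$. Applied to $\mathbf B\Lambda$, it yields a non-zero $\mathbf z\in\Lambda$ such that $\boldsymbol\rho\triangleq\mathbf B\mathbf z$ satisfies

$$0<|\boldsymbol\rho|\le\sqrt{k+1}\,(k+2)^{\frac1{2k+2}}\gamma_k\le3^{1/4}\sqrt{k+1}\,\gamma_k.\tag{6}$$

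Choose the sign of $\mathbf z$ so that $z_{x_0}\ge0$. Let $S_-=\{x:z_x<0\}$ and $S_+=\{x\ne x_0:z_x>0\}$. On both sets, $|z_x|\ge1$. Since $\mathbf a^{\mathrm T}\boldsymbol\rho=0$,

$$R\triangleq\sum_{\rho_y>0}a_y\rho_y=\sum_{\rho_y<0}a_y|\rho_y|>0.$$

*Rows with $\rho_y<0$.* Decrease the entries in $S_-$ by amounts $D_{yx}\in[0,B_{yx}]$ with $\sum_xD_{yx}|z_x|=|\rho_y|$. This is possible because only these entries contribute negatively to $\rho_y$. For $x\in S_-$, put $w_x=R^{-1}\sum_ya_yD_{yx}$. Then $\sum_xw_x|z_x|=1$, and so $\sum_xw_x\le1$.

*Rows with $\rho_y>0$.* Decrease the entries in $S_+$ until the row is orthogonal to $\mathbf z$ or these entries all vanish. The remaining inner product $\rho'_y$ satisfies $0\le\rho_y'\le B_{yx_0}z_{x_0}$. Let $t_y=\rho'_y/(1+z_{x_0})\le B_{yx_0}$. Subtract $t_y$ from entry $x_0$, and add $t_yw_x$ to each entry $x\in S_-$. The row is now orthogonal to $\mathbf z$.

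The resulting matrix $\mathbf N$ is non-negative, and $\mathbf N\mathbf z=\mathbf 0$ gives $\operatorname{rank}\mathbf N\le k+1$. We have $\mathbf N\mathbf b\le\mathbf a$ because $\sum_xw_xb_x\le b_{x_0}$. The $\mathbf a$-weighted sum of a column $x\in S_-$ loses $Rw_x$ and gains $w_x\sum_ya_yt_y\le Rw_x$, while the other columns only decrease. Hence, $\mathbf N^{\mathrm T}\mathbf a\le\mathbf b$.

Row $y$ has changed by at most $2|\rho_y|$ in $\ell^1$-norm, so $\|\mathbf B-\mathbf N\|\le2|\boldsymbol\rho|$. Lemma 4 and (6) complete the proof. ∎

*Proof of Theorem 3, part 2.* If $\sigma_1\le4\sigma_2$, the matrix $\mathbf a\mathbf b^{\mathrm T}$ suffices. Otherwise, fix $s$ with $\sqrt{\sigma_2/\sigma_1}<s<1/2$, and write $f=f_1$ and $g=g_1$.

For $h\in\{\pm f,\pm g\}$, the standard deviation of $(h-t)_+$ is continuous and non-increasing in $t$, with range $[0,1]$. Choose $t_h$ so that $u_h=(h-t_h)_+$ has standard deviation $s$. With $A_h=t_h+\mathbb Eu_h=\mathbb E\max\{h,t_h\}\ge0$, we have $\mathbb E[hu_h]=s^2+A_h\mathbb Eu_h$. By (1),

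$$0\le\mathbb E[u_f(X)u_{-g}(Y)]\le\mathbb Eu_f\,\mathbb Eu_{-g}-\sigma_1(s^2+A_f\mathbb Eu_f)(s^2+A_{-g}\mathbb Eu_{-g})+\sigma_2s^2.$$

Since $\sigma_1s^4>\sigma_2s^2$, this forces $\sigma_1A_fA_{-g}<1$. Likewise, $\sigma_1A_{-f}A_g<1$.

We also have $-t_{-f}\le t_f$, since otherwise $f-t_f=u_f-(t_f-f)_+$ would have standard deviation at most $2s<1$. Clip $f$ to $[-t_{-f},t_f]$, which gives $f-u_f+u_{-f}$, and subtract the mean to obtain $f'$. Then

$$-A_{-f}\le f'\le A_f,\qquad\mathbb E[(f')^2]\le1,\qquad\mathbb E[(f-f')^2]\le4s^2.$$

Define $g'$ in the same way. The function $P_XP_Y(1+\sigma_1f'g')$ is non-negative and has the required marginals. Its DTM is within $\sigma_2+4\sigma_1s$ of $\mathbf B$. Let $s$ decrease to $\sqrt{\sigma_2/\sigma_1}$. ∎

## III. Arbitrary Alphabets and Valid Estimation

The bound (3) degrades as symbols become rare, and Theorem 3 restricts $k$ or $K$. In this section, we remove these restrictions and then return to estimation.

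### A. A Dimension-Free Upper Bound

**Theorem 5 (Dimension-Free Bound).** *For all finite alphabets, all $P$ with strictly positive marginals, and all $1\le k\le K-2$:*

$$d_k(P)\le100(k+1)\,\sigma_{k+1}^{\frac1{500(k+1)}}.$$

The proof arranges the symbols on a logarithmic scale of rarity. The dependence concentrates in $O(k)$ windows on this scale. We divide the available rank among groups of nearby windows, and restore non-negativity within each group. The next lemma performs the division.

**Lemma 6 (Localized Rank-One Terms).** *Let $\phi$ be real-valued, and let $L$ be a kernel of rank at most $r$ with $|L(v,u)|\le Ae^{-|\phi(v)-\phi(u)|}$. Then $L$ is a sum of at most $r$ rank-one kernels $L_i$ such that, for some $\mu_i\in\mathbb R$,*

$$|L_i(v,u)|\le\sqrt r\,A\,e^{-|\phi(v)-\mu_i|-|\phi(u)-\mu_i|}.$$

*Proof.* We may assume that the rank is exactly $r$. Write $L(v,u)=\langle G(v),F(u)\rangle$, where both families span $\mathbb R^r$. For each sign, the closed symmetric convex hull $\mathcal K_\pm$ of the vectors $e^{\pm\phi(v)}G(v)$ is a convex body. Every functional $e^{\mp\phi(u)}F(u)$ is bounded by $A$ on it.

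By John's theorem [15], there are centered ellipsoids $\mathcal E_\pm$ with $r^{-1/2}\mathcal E_\pm\subseteq\mathcal K_\pm\subseteq\mathcal E_\pm$. Diagonalize their quadratic forms simultaneously, and scale the basis so that $\mathcal E_\pm=\{z:\sum_ie^{\mp2\mu_i}z_i^2\le1\}$. In this basis and its dual, both signs satisfy

$$|G_i(v)|\le e^{\pm(\mu_i-\phi(v))},\qquad|F_i(u)|\le\sqrt rA\,e^{\pm(\phi(u)-\mu_i)}.$$

Take $L_i(v,u)=G_i(v)F_i(u)$. ∎

*Proof of Theorem 5.* Set $r=k+1$, $\epsilon=\sigma_{k+1}$, and $\eta=\epsilon^{1/(500r)}$. Since $d_k\le1$, we may assume that $0<\eta\le1/(100r)$. Let $\ell=\log(1/\eta)$. We will show that $d_k\le20\eta$.

*Step 1: The rarity scale.* Let $\psi(u)=\sqrt2e^{-u}$ on $[0,\infty)$, and let $f=(f_0,\dots,f_k)$. Partition $[0,\infty)$ into consecutive intervals $J_x$ with $\int_{J_x}\psi^2=P_X(x)$, in order of increasing $|f(x)|$. Sending the $x$th basis vector to $\psi\mathbb 1_{J_x}/b_x$ defines a non-negative isometry into $\mathcal L^2[0,\infty)$ that takes $\mathbf b$ to $\psi$. Do the same for $\mathcal Y$.

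The matrices $\mathbf B$ and $\mathbf B_k$ become kernels $B$ and $L$ with

$$B\ge0,\qquad B\psi=B^*\psi=\psi,\qquad\|B-L\|=\epsilon,\qquad L(v,u)=\sum_{i=0}^k\sigma_iG_i(v)F_i(u).$$

Here, $F(u)=\psi(u)f(x)$ on $J_x$, and $G$ is defined similarly. The function $e^u|F(u)|$ is non-decreasing and $\int|F|^2=r$, so $|F|^2\le2r$. The same holds for $G$.

By compressing back through the isometries and using Lemma 4, it suffices to find a kernel $N$ such that

$$N\ge0,\quad\operatorname{rank}N\le r,\quad N\psi\le\psi,\quad N^*\psi\le\psi,\quad\|B-N\|\le5\eta.\tag{7}$$

*Step 2: Locating the windows.* Let $D=12\ell$ and $I_j=[jD,(j+1)D)$ for $j\ge0$. Let $B^\circ$ be the restriction of $B$ to the blocks $I_i\times I_j$ with $|i-j|\le1$. Monotonicity of $e^v|G(v)|$ and $B^*\psi=\psi$ give

$$\int_{v\le u-D}B(v,u)|G(v)|\,dv\le e^{-D}|G(u-D)|.$$

By the Cauchy–Schwarz inequality and symmetry, the integral of $B|L|$ over $|u-v|\ge D$ is at most $2r\eta^{12}$.

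The restriction $L_{VU}$ of $L$ to any product set $V\times U$ has nuclear norm at most $r$. Expanding $\langle L,L_{VU}\rangle$ with $L=B^\circ+(B-B^\circ)+(L-B)$ therefore bounds its Hilbert–Schmidt norm:

$$\|L_{VU}\|_{\mathrm{HS}}^2\le r\|B^\circ_{VU}\|+3r\eta^{12}.\tag{8}$$

In particular, every block of $B$ with $|i-j|\ge2$ has norm at most $\epsilon+\sqrt{3r}\,\eta^6\le\eta^5$.

Call a block with $|i-j|\le1$ *heavy* if its norm is at least $\eta^4$. Suppose that $r+1$ heavy blocks had row indices pairwise at least $3$ apart. Compressing $B$ to their top singular vectors would give a matrix of size $r+1$, with diagonal entries at least $\eta^4$ and other entries at most $\eta^5$ in magnitude. Its smallest singular value would exceed $\epsilon$, which is impossible. So the heavy blocks have at most $3r$ distinct row indices.

Let $W$ be the union of $I_{i-1}\cup I_i\cup I_{i+1}$ over these indices, with $I_{-1}=\emptyset$. Its measure satisfies $|W|\le108r\ell\le\eta^{-2}/30$. Let $W^+\subset\mathbb R$ be the open $50\ell$-neighborhood of $W$. Denote its components by $W_c^+$, and put $W_c=W\cap W_c^+$.

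The sets $W\times W^{\complement}$ and $W_c\times W_{c'}$ with $c\ne c'$ contain no heavy block, and neither does $W^\complement\times[0,\infty)$. Thus, the complement of $\bigcup_cW_c\times W_c$ splits into at most $3r+1$ product sets without heavy blocks, namely $W^\complement\times[0,\infty)$ and the $W_c\times W_c^\complement$. On each of them, $B^\circ$ has norm at most $3\eta^4$. By (8),

$$\Big\|L-\sum_cL_{W_cW_c}\Big\|\le\eta.\tag{9}$$

To shorten the gaps between the groups, define $\phi(u)=|W^+\cap(-\infty,u]|$. This function is non-decreasing and $1$-Lipschitz, has slope $1$ on each $W_c^+$, and takes values in $[0,408r\ell]$.

*Step 3: Pointwise bounds.* Cut each $I_j\subseteq W$ into at most $2D$ intervals of length at most $1$. On such an interval with left endpoint $u_0$, the vector $e^{u-u_0}F(u)$ lies in the ball of radius $4\sqrt r$. Partition this ball into at most $(1+16\sqrt r\,\eta^{-7})^r\le\eta^{-8r}$ sets of diameter at most $\eta^7$. Their preimages divide $W$ into at most $\eta^{-9r}$ cells. Discard the cells of measure less than $\eta^{16r}$, whose total measure is at most $\eta^{14}$.

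Let $\Pi_X$ be the orthogonal projection onto the span of the functions $\psi\mathbb 1_C$, over the remaining cells $C$. On these cells, $e^{u-u_0}\Pi_XF(u)$ is an average of values of $e^{u'-u_0}F(u')$ from the same cell. Hence, $|\Pi_XF-F|\le\eta^7$ and $|\Pi_XF|\le4\sqrt r$ there.

Construct $\Pi_Y$ from $G$ in the same way, and set $\bar B=\Pi_YB\Pi_X$ and $\bar L=\Pi_YL\Pi_X$. Then

$$\bar B\ge0,\qquad\bar B\psi\le\psi,\qquad\bar B^*\psi\le\psi,\qquad|\bar L|\le16r.$$

Each $\psi\mathbb 1_C$, once normalized in $\mathcal L^2$, is bounded by $e\eta^{-8r}$. Using the range of $\phi$, we get

$$|\bar B(v,u)-\bar L(v,u)|\le e^2\eta^{-16r}\epsilon\le\eta^{150}e^{-|\phi(v)-\phi(u)|}.\tag{10}$$

For every $v$, it follows that

$$\int_W|\bar L(v,u)|\,e^{\phi(v)-\phi(u)}\,du\le1+\eta^{150}|W|+16r|W|\le\eta^{-3}.$$

Here, we used (10) and $\bar B\psi\le\psi$ for $u\le v$, and $|\bar L|\le16r$ for $u>v$.

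The weighted rows $\bar L(v,\cdot)e^{\phi(v)-\phi(\cdot)}$ span a space of dimension at most $r$. Choose a basis among them whose volume is at least half the supremum. By Cramer's rule, every weighted row has coefficients of magnitude at most $2$ in this basis. So all of them are dominated by one function, whose integral is at most $2r\eta^{-3}\le\eta^{-4}$.

Discard the points $u$ where this function exceeds $\eta^{-18}$, a set of measure at most $\eta^{14}$. Discard points $v$ by the transposed argument. Let $\tilde B$ and $\tilde L$ be $\bar B$ and $\bar L$ with all discarded rows and columns set to zero. They still satisfy (10), and

$$|\tilde L(v,u)|\le\eta^{-18}e^{-|\phi(v)-\phi(u)|}.\tag{11}$$

On $W$, the squared $\mathcal L^2$-change in each of $F$ and $G$ is at most $\eta^{14}|W|+4r\eta^{14}\le\eta^{12}$. Projection and restriction keep both factors contractions as maps from $\mathbb R^r$ to $\mathcal L^2$. Consequently,

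$$\|\tilde B-L_{WW}\|\le2\eta^6+\epsilon.\tag{12}$$

*Step 4: Dividing the rank.* Apply Lemma 6 to (11). Let $L^{(c)}$ be the sum of the terms with $\mu_i\in\phi(W_c^+)$, restricted to $W_c\times W_c$. The intervals $\phi(W_c^+)$ are disjoint, so the ranks of the $L^{(c)}$ sum to at most $r$.

Every term omitted from $L^{(c)}$ satisfies $|\phi(v)-\mu_i|+|\phi(u)-\mu_i|\ge|u-v|+100\ell$ for $u,v\in W_c$. Let $H_c(v,u)=e^{-|u-v|}$ on $W_c\times W_c$, and let $B^{(c)}=\tilde B_{W_cW_c}$. With (10), we obtain

$$|L^{(c)}-B^{(c)}|\le(r^{3/2}\eta^{82}+\eta^{150})H_c\le\eta^{80}H_c.\tag{13}$$

*Step 5: Restoring non-negativity.* With products denoting composition, $\|H_c\|\le2$, $H_cH_c\le|W|H_c$, and $H_c\psi\le|W|\psi$.

By (12), $\tilde B$ has norm at least $\eta^4/2$ on each heavy block. Since $0\le\tilde B\le17r$, its integral over that block is at least $\eta^8/(68r)\ge\eta^9$. For every $v\in W_c$, some heavy block in $W_c\times W_c$ has all its points $(v',u')$ within $|v'-v|\le2D$ and $|u'-v|\le3D$. Therefore,

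$$H_cB^{(c)}H_c\ge e^{-5D}\eta^9H_c=\eta^{69}H_c.\tag{14}$$

Define $M^{(c)}=(I+\eta^3H_c)L^{(c)}(I+\eta^3H_c)$, whose rank is at most that of $L^{(c)}$. By (13) and (14),

$$M^{(c)}\ge\big(\eta^{75}-(1+\eta)^2\eta^{80}\big)H_c\ge0.$$

The bound (13) also gives $\|M^{(c)}-B^{(c)}\|\le\eta^2$, as well as $M^{(c)}\psi\le(1+\eta)^3\psi$ and the same inequality for the adjoint.

Finally, set $N=(1+\eta)^{-3}\sum_cM^{(c)}$. The summands occupy disjoint rows and columns, so (9) and (12) yield

$$\|B-N\|\le\epsilon+\eta+(2\eta^6+\epsilon)+\eta^2+3\eta\le5\eta.$$

Thus $N$ satisfies (7). ∎

### B. Consequences for Estimation

Suppose, as in [4, Section III], that the marginals are known and bounded below by $p_0$. Let $\hat P$ be the empirical distribution of $n$ i.i.d. samples, and let $\hat{\mathbf B}$ have entries $\hat P(x,y)/(a_yb_x)$. The $k$ modes estimated in [4] define the matrix $\hat{\mathbf B}_k$, which is $\mathbf a\mathbf b^{\mathrm T}$ plus the rank-$k$ truncated SVD of $\hat{\mathbf B}-\mathbf a\mathbf b^{\mathrm T}$. Let $\hat{\mathbf M}$ be a point of $\mathcal M_k$ nearest to $\hat{\mathbf B}$ in spectral norm. We make no claim that $\hat{\mathbf M}$ is efficiently computable.

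**Corollary 7 (Valid Estimation).** *For $0<\delta\le1$, with probability at least $1-(|\mathcal X|+|\mathcal Y|)\exp(-np_0\delta^2/4)$:*

$$\|\hat{\mathbf B}_k-\mathbf B\|\le\sigma_{k+1}+2\delta,\qquad\|\hat{\mathbf M}-\mathbf B\|\le d_k(P)+2\delta,$$

*where $d_k(P)$ obeys Theorem 5, and Theorem 3 when it applies. For the distributions in part 1 of Theorem 1, which have $\sigma_{k+1}\le\epsilon$, every valid estimator has error at least $\epsilon^{1/(k+1)}/24$ for every $n$.*

*Proof.* As in [4], we use the matrix Bernstein inequality [16, Theorem 1.6]. Let $\mathbf Z_i$ be independent, centered $d_1\times d_2$ matrices with $\|\mathbf Z_i\|\le R$, and let $v$ bound the norms of $\sum_i\mathbb E[\mathbf Z_i\mathbf Z_i^{\mathrm T}]$ and $\sum_i\mathbb E[\mathbf Z_i^{\mathrm T}\mathbf Z_i]$. Then

$$\mathbb P\Big(\Big\|\sum_i\mathbf Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

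For the summands of $n(\hat{\mathbf B}-\mathbf B)$, we may take $R=2/p_0$ and $v=n/p_0$. So $\|\hat{\mathbf B}-\mathbf B\|\le\delta$ with the stated probability. On this event, the first bound follows from Weyl's inequality, and the second from the definition of $\hat{\mathbf M}$. The last claim is Theorem 1. ∎

Thus, the estimator of [4] cannot be made valid while keeping a limiting error of order $\sigma_{k+1}$ uniformly over the marginals. The best uniform exponent of $\sigma_{k+1}$ is exactly $1/(k+1)$ when $k=1$ or $K=k+2$. For $k\ge2$ and larger alphabets, we have only located it between $1/(500(k+1))$ and $1/(k+1)$, and we have not optimized the constant $500$. Whether $d_k(P)\le C_k\gamma_k(P)$ holds on all alphabets, with $C_k$ depending only on $k$, remains open.
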